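# The Computational Price of Non-Uniform Sampling in Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Online matrix completion learns a matrix with $d$ rows and rank $r$ from a stream of entries, or of comparisons between entries. When entries are sampled uniformly, efficient algorithms reach accuracy $\epsilon$ from about $dr\log(d/\epsilon)$ samples. For predicting later queries, exhaustive search keeps this sample size under every sampling distribution, but the best known polynomial-time bound is then $dr/\epsilon^2$. With noise, the two mean squared errors after $T$ samples are about $dr/T$ and $\sqrt{dr/T}$.

We prove that the slower rates are necessary, up to constant factors, for every estimator that is a polynomial of degree at most $d^{1/100}$ in the data. This class is a standard proxy for efficient computation. For comparisons, including the Bayesian Personalized Ranking model, the bound holds already at rank $4$ and down to polynomially small $\epsilon$. For entries, it holds up to order $dr^2$ samples. The hard matrices are incoherent and almost perfectly conditioned, and their rows and columns are sampled at nearly equal rates. The proof rests on a Kesten–Stigum bound for arbitrary latent types and for sampling rates that may vanish.

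## 1 Introduction

In online matrix completion, a learner receives a stream of measurements of a rank-$r$ matrix $M$ with $d$ rows. A measurement concerns either an entry $M_{ij}$ or a difference $M_{ij}-M_{il}$. The second kind underlies the Bayesian Personalized Ranking (BPR) loss used in recommendation systems [3].

The problem is well understood for uniformly sampled entries. Jin, Kakade and Netrapalli [2] proved local linear convergence of stochastic gradient descent. Zhang, Chiu and Zhang [1] showed that a preconditioned variant, ScaledSGD, needs only $O(dr\log(d/\epsilon))$ samples from a good initial point, whatever the condition number. Recent batch algorithms have global guarantees at optimal or nearly optimal sample size [4, 5].

Real streams are not uniform, and what gets measured often depends on $M$. The authors of [1] treat uniformity as an analytical convenience, and they leave a theory for losses such as BPR open. This raises a basic question. *Can an efficient algorithm keep the fast rates under an arbitrary sampling distribution?*

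There is no statistical obstacle if the goal is to predict fresh queries from the same distribution. A search over all rank-$r$ matrices needs $O(dr\log(d/\epsilon))$ exact samples, and with noise it has mean squared error about $dr/T$. The known polynomial-time guarantees come from norm-based relaxations, and they give $dr/\epsilon^2$ and $\sqrt{dr/T}$. Both kinds of bound go back about twenty years [6, 7]. To our knowledge, it has been open whether the gap between them is inherent.

**Contributions.** We show that the gap is inherent for low-degree polynomial estimators. The table gives the sample size needed to resolve scores of size $\epsilon$, up to absolute constants. The first two columns of bounds follow from known arguments, and the last is our main theorem.

| Feedback | Exhaustive search, $T_{\rm stat}$ | Polynomial time, $T_{\rm poly}$ | Low-degree lower bound, $T_{\rm low}$ |
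|---|---|---|---|
| Exact entries | $dr\log(d/\epsilon)$ | $dr/\epsilon^2$ | $dr\min\{\epsilon^{-2},r\}$ |
| Noisy entries | $dr\log(d/\epsilon)/\epsilon^2$ | $dr/\epsilon^4$ | $dr\min\{\epsilon^{-4},r\}$ |
| Exact comparisons | $dr\log d$ | $dr/\epsilon^2$ | $dr/\epsilon^2$ |
| BPR comparisons | $dr\log(d/\epsilon)/\epsilon^2$ | $dr/\epsilon^4$ | $dr/\epsilon^4$ |

The lower bounds do not restrict the rank of the estimate. They also involve none of the familiar sources of difficulty: ill-conditioning, coherence, or rarely sampled rows. The only unusual feature of the hard streams is that they sample *near-ties*, meaning small entries or close comparisons.

The main theorem is unconditional, but it concerns a restricted class of estimators. It does not formally cover all polynomial-time algorithms, or ScaledSGD itself. Section 5 adds a conditional bound against all polynomial-time algorithms when a few comparisons may be wrong.

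**Related work.** Fast rates are attainable in polynomial time for sampling distributions that are close to uniform or have product form [11, 12]. Semi-random algorithms allow extra observations, but they need every entry to be observed at some base rate [13, 14]. General distributions are handled by the max-norm [7, 8, 9] and by its online counterpart [10]. The minimax lower bound in [9] is for the whole max-norm ball, so it does not apply at fixed rank. The hardness result in [15] concerns finding a low-rank fit, and it does not rule out accurate prediction by other means.

The closest results in spirit concern sparse regression. There, covariates nearly orthogonal to the signal create a $k$-versus-$k^2$ gap [16, 17]. Our covariates must be single entries or differences of two entries, so the hiding has to be done by the sampling pattern. Hatami, Hosseini and Lovett [18] showed that matrices of constant sign-rank can have very small discrepancy, a phenomenon our instances also exploit. We borrow quiet planting from [19] and pairwise-independent planting from [20].

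Low-degree estimation was developed by Hopkins and Steurer [21] and by Schramm and Wein [22]. Sohn and Wein [23] proved the Kesten–Stigum lower bound for block models using a dual certificate, and [24] treats a growing number of communities. We follow the dual-certificate approach. Our certificate is built from posterior means, which lets us handle continuous types, three-way interactions and zero sampling rates.

## 2 Background: Completion under arbitrary sampling

The ground truth $M\in[-1,1]^{d\times d'}$ has rank at most $r$, and $d'\le 2d$. A *query* $a$ is either an entry $(i,j)$ with score $M[a]=M_{ij}$, or a comparison $(i,j,l)$ with score $M[a]=M_{ij}-M_{il}$. A *sample* is a query together with a label $y$. We consider four kinds of feedback:

- **Exact entries:** $y=M[a]$.
- **Noisy entries:** $y\in\{\pm1\}$ has mean $M[a]$.
- **Exact comparisons:** $y=\operatorname{sign}M[a]$, with $\operatorname{sign}0=1$.
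- **BPR comparisons:** $y\in\{\pm1\}$ has mean $\tanh(M[a]/2)$, which is the logistic model.

An estimate $\widehat M$ *resolves scale $\epsilon$* if, over the data and a fresh query from the same distribution,
$$\Pr\big(\operatorname{sign}\widehat M[a]\ne\operatorname{sign}M[a]\big)\le\Pr\big(|M[a]|<\epsilon\big)+\tfrac1{10}.$$
This holds in particular if $|\widehat M[a]-M[a]|<\epsilon$ with probability $9/10$.

**Theorem 1** (after [6, 7, 8, 9])**.** *For every query distribution, $O(T_{\rm stat})$ independent samples suffice to resolve scale $\epsilon$, and $O(T_{\rm poly})$ suffice in polynomial time. Except for exact comparisons, the estimates satisfy $|\widehat M[a]-M[a]|<\epsilon$ with probability $9/10$. In the two noisy models, the respective mean squared errors after $T$ samples are $O(dr\log(dT)/T)$ and $O(\sqrt{dr/T})$.*

We include the standard proof in Appendix A.7.

For lower bounds we use Poisson arrivals. Query $a$ has an unknown rate $w_a\ge0$ and arrives $\mathrm{Poisson}(Tw_a)$ times, with independent labels. If $\sum_aw_a=1+o(1)$, the stream consists of about $T$ independent samples from the distribution proportional to $w$.

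Let $N_{a,y}$ count the arrivals of $(a,y)$. An *estimator of degree $D$* assigns to each query $a$ a polynomial $f_a(N)$ of total degree at most $D$. Its coefficients may depend on the law of the instance and on independent randomness. Degree $O(\log d)$ matches the best known efficient algorithms in many planted problems. See [25] for this evidence and for the known exceptions.

## 3 Proposed instances and main result

**Entries.** Fix integers $q\ge1$ and $Q\ge2$. Let $W$ be a random integer with law $\tau(z)\propto(Q-|z|)_+^2$, and let $s$ be an independent uniform sign. Write $\Pi$ for the law of $(W+s,W-s)$. Its two marginals are the same symmetric law $\nu$ on $\{-Q,\dots,Q\}$.

Row $i$ has a *table* $R_i\sim\nu^{\otimes q}$ and an *address* $b_i$, which is a uniformly random signed coordinate vector in $\mathbb R^q$. Column $j$ has its own table $R_j'$ and address $b_j'$. All of these are independent. Set
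$$A_{ij}=\langle R_i,b_j'\rangle,\quad A_{ij}'=\langle b_i,R_j'\rangle,\quad M_{ij}=\frac{A_{ij}-A'_{ij}}{2Q},\quad w_{ij}=\frac1{d^2}\,\frac{\Pi(A_{ij},A_{ij}')}{\nu(A_{ij})\nu(A_{ij}')}.\tag{1}$$
Then $M$ has rank at most $2q$, and every sampled entry equals $\pm1/Q$. One can picture players who each have a style and a skill against every style, with games arranged only between evenly matched players.

**Comparisons.** Fix $q\ge1$ and $0<\delta\le1$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. There are two groups of $d$ columns. Row $i$ has two tables $\xi_i,\xi_i'\in\mathbb T^q$. Each column $j$ has an address $b_j\in[q]$ and an angle $\psi_j\in\mathbb T$. All of these are independent and uniform. For $j$ in the first group and $l$ in the second, set
$$M_{ij}=\cos\phi,\quad\phi=\xi_i[b_j]+\psi_j,\qquad M_{il}=\cos\phi',\quad\phi'=\xi_i'[b_l]+\psi_l,$$
$$w_{ijl}=\frac1{d^3}\cdot\frac{\pi}{2\delta}\Big(\mathbf 1\{|\phi-\phi'|\le\delta\}+\mathbf 1\{|\phi+\phi'|\le\delta\}\Big).\tag{2}$$
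Here $|\cdot|$ is the distance to $0$ in $\mathbb T$, and all other comparisons have rate zero. Then $M$ has rank at most $4q$, and every sampled score has magnitude at most $\delta$.

**Theorem 2** (Main)**.** *There are absolute constants $c,C>0$ with the following property. Fix one of the four feedback models. Let $d^{-1/100}\le\epsilon\le1/500$ and $r\le d^{1/100}$, with $r\ge6$ for entries and $r\ge4$ for comparisons. Draw $(M,w)$ from (1) with $q=\lfloor r/2\rfloor$ and $Q=\lfloor1/\epsilon\rfloor$, or from (2) with $q=\lfloor r/4\rfloor$ and $\delta=500\epsilon$. Then:*

1. *The matrix $M$ has rank at most $r$ and entries in $[-1,1]$. With probability $1-o(1)$, it has condition number $1+o(1)$ and coherence at most $C$, and every row and column is queried at total rate $(1+o(1))/d$.*
2. *We have $\mathbb E\sum_aw_a=1$ and $\mathbb E\sum_aw_a\mathbf 1\{|M[a]|\ge\epsilon\}\ge9/10$.*
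3. *If $T\le c\,T_{\rm low}$, then every estimator of degree at most $d^{1/100}$ satisfies*
$$\mathbb E\sum_aw_a(f_a-x_a)^2\ \ge\ \big(1-Cd^{-1/50}\big)\,\mathbb E\sum_aw_ax_a^2,$$
*both for $x_a=M[a]$ and for $x_a=\operatorname{sign}M[a]$.*

Part 3 says that the estimator does essentially no better than predicting zero. In particular, its squared error on the signs is $1-o(1)$. By part 2, the signs of any estimate that resolves scale $\epsilon$ have squared error at most $4/5+o(1)$.

The separation is largest for exact comparisons. At rank $4$, exhaustive search predicts $90\%$ of them from $O(d\log d)$ samples. Low-degree estimators have vanishing correlation with the answer even after $\Omega(d^{1.02})$ samples.

Choosing $\epsilon=(cdr/T)^{1/4}$ gives the following consequence for noisy feedback.

**Corollary 3** (Slow rate)**.** *Let $r$ be as in Theorem 2, let $d$ be large, and let $C'$ be a large absolute constant. Suppose that $C'dr\le T\le cdr^2$ for noisy entries, or $C'dr\le T\le cd^{1.04}r$ for BPR comparisons. Then every estimator of degree at most $d^{1/100}$ has mean squared error $\Omega(\sqrt{dr/T})$ on the corresponding instance.*

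This matches the polynomial-time bound in Theorem 1. We have not optimized the exponent $1/100$.

## 4 Key ideas for the proof

A learner has two sources of information: the labels, and the pattern of sampled queries. Sampling near-ties makes the labels almost uncorrelated with the low-rank factors. But the pattern then depends strongly on those factors, so we must also keep it from revealing them.

Both instances fit one framework. There are $h\in\{2,3\}$ groups of $d$ vertices, representing rows and columns. The vertices have independent hidden *types*, identically distributed within each group. A query $a$ takes one vertex from each group, and $\theta_a$ denotes their types. Given all the types, the counts are independent, with
$$N_{a,y}\sim\mathrm{Poisson}\big(\rho K_y(\theta_a)\big),\qquad\rho=\frac{T}{2d^h},\qquad y\in\{\pm1\}.$$
Thus $w_a=\bar K(\theta_a)/d^h$, where $\bar K=(K_++K_-)/2$. For exact entries, we identify the labels $\pm1/Q$ with their signs.

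Call the model *$(B,\lambda)$-quiet* if the following hold for both labels $y$:

- **(Q1)** $0\le K_y\le B$.
- **(Q2)** The conditional expectation of $K_y$ given any one type is identically $1$.
- **(Q3)** The conditional expectation of $K_y-1$ given any two types is the kernel of an operator of $L^2$ norm at most $\lambda$.

Write $\mathbb E_a[\,\cdot\,]=\mathbb E[\bar K(\theta_a)\,\cdot\,]$. This is expectation under the law seen by a fresh arrival of query $a$.

**Theorem 4** (Kesten–Stigum bound)**.** *Consider a $(B,\lambda)$-quiet model with $0<\lambda\le1$ and $T\le d/(4\lambda^2)$. Let $x=x(\theta_a)$ satisfy $\mathbb E_ax=0$, and suppose $|x|\le1$ wherever $\bar K>0$. Then every polynomial $f(N)$ of degree at most $D\ge1$ satisfies*
$$(\mathbb E_a[xf])^2\le CD^5B^3\lambda^{-4}d^{-1/5}\cdot\mathbb E_a[f^2].$$

The threshold depends only on $\lambda$. Three-way dependence can be strong, since it enters only through $B$ in the error term. The next lemma computes both parameters for our instances.

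**Lemma 5** (Near-ties are quiet)**.** *Put $t=1$ for exact feedback and $t=2$ for noisy feedback. Instance (1) is quiet with*
$$B=4Q^3,\qquad\lambda=\frac9{Q^t\sqrt q}+\frac2q.$$
*Instance (2) is quiet with $B=2\pi/\delta$ and $\lambda=\delta^t/\sqrt q$.*

The term of order $\epsilon^t/\sqrt r$ comes from the labels, and it gives the threshold $dr/\epsilon^{2t}$. The term $2/q$ comes from the pattern, and it gives the ceiling $dr^2$ for entries. Comparisons have no such term, because the three types in a sampled query are pairwise independent.

To prove Theorem 4, we expand in posterior means. For a multiset $\beta$ of samples, let $K^\beta$ be the product of their kernels, and let $Z(\beta)=\mathbb E_aK^\beta$. When $Z(\beta)>0$, define
$$m(\beta)=\frac{\mathbb E_a[xK^\beta]}{Z(\beta)},\qquad\Delta(\beta)=\sum_{\gamma\subseteq\beta}(-1)^{|\beta|-|\gamma|}m(\gamma).$$
Repeated samples count as distinct elements in this sum. Every term is defined, since $Z(\beta)>0$ implies $Z(\gamma)>0$. When $Z(\beta)=0$, put $\Delta(\beta)=0$.

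**Lemma 6** (Posterior expansion)**.** *Every polynomial $f$ of degree at most $D$ satisfies*
$$(\mathbb E_a[xf])^2\le\mathbb E_a[f^2]\sum_{|\beta|\le D}\rho^{|\beta|}Z(\beta)\Delta(\beta)^2.$$

This bound never divides by a sampling rate. That matters because most of our rates are zero.

We then cut $\beta$ into chains and junctions. A chain of $\ell$ samples multiplies the posterior density of its ends by a factor $1\pm B\lambda^{\ell-2}$. The next lemma shows that $\Delta(\beta)$ is controlled by the *product* of these deviations.

**Lemma 7** (Mixed differences)**.** *Let $x,G_1,\dots,G_P$ be random variables with $|x|\le1$, $G_p\ge0$ and $\mathbb E\prod_pG_p>0$. Suppose $|G_p-1|\le\eta_p$ for constants $\eta_p>0$. Put $m(S)=\mathbb E[x\prod_{p\in S}G_p]/\mathbb E[\prod_{p\in S}G_p]$. Then*
$$\Big|\sum_{S\subseteq[P]}(-1)^{P-|S|}m(S)\Big|\le2\prod_{p=1}^P(16P\eta_p).$$

The sum over chain lengths is now a geometric series with ratio $2T\lambda^2/d$. A count of vertices supplies a further factor $d^{-1/5}$ for each chain or junction. Appendix A gives the complete argument.

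## 5 Validation beyond polynomial estimators

Near-ties also give hardness against all efficient algorithms if a small fraction of the comparisons may be wrong. The reduction follows the pattern of Daniely, Linial and Shalev-Shwartz [26].

Fix an odd prime $Q$ and constants $\eta,\gamma>0$. In *3-sparse LPN over $\mathbb F_Q$*, a uniform secret $z\in\mathbb F_Q^{3d}$ is observed through random linear equations. Each equation involves three random variables with uniform nonzero coefficients. Its right-hand side is correct with probability $1-\eta$ and uniform otherwise. The standard assumption [27, 28] is that no polynomial-time algorithm distinguishes $O(d^{3/2-\gamma})$ such equations, with constant advantage, from equations with uniform right-hand sides.

**Proposition 8.** *Consider distributions of labelled comparisons on which some matrix of rank at most $Q$ has accuracy at least $1-\eta-2/Q$. Under the assumption above, no polynomial-time learner achieves expected accuracy $1/2+\gamma$ on all of them from $d^{3/2-\gamma}$ samples.*

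*Proof.* Split the variables into three blocks of size $d$. Keep the equations $z_i+z_j-z_l=y$ in which $i,j,l$ lie in the respective blocks and $y\in\{\pm1\}$. Read each one as the comparison $(i,j,l)$ with label $y$.

With probability $1-o(1)$, the secret is nearly equidistributed on each block. A constant fraction of the equations is then kept, and a fraction $\eta+o(1)$ of these is noisy. Let $[\cdot]$ denote the representative in $\{0,\dots,Q-1\}$. Set $M_{ij}=[z_i+z_j]/Q$ and $M_{il}=[z_l]/Q$. This matrix has at most $Q$ distinct rows. On a noiseless equation, $M_{ij}-M_{il}=y/Q$ unless $z_l+y$ wraps around, which has probability $1/Q+o(1)$. So the distribution satisfies the promise.

If the right-hand sides are uniform, a fresh label is an independent fair sign. Testing the learner on one held-out equation therefore distinguishes the two cases with advantage $\gamma-o(1)$. ∎

## 6 Conclusions

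Without uniform sampling, the fast rates of matrix completion remain statistically attainable, but low-degree estimators cannot attain them. For comparisons, the max-norm sample bounds match our lower bounds up to constants throughout the range of Theorem 2. For entries, they match up to order $dr^2$ samples. An extension of the ScaledSGD guarantee to general streams would therefore have to limit how the sampling depends on $M$, or else outperform all low-degree estimators.

Two questions remain open. We do not know whether $d\cdot\mathrm{poly}(r,\log(d/\epsilon))$ exact entries always suffice in polynomial time. We also have no reduction from a standard hardness assumption for the four models of Theorem 2.

## Appendix A: Proof of the theoretical results

### A.1 Preliminaries

All function norms are taken with respect to probability measures. The condition number of $M$ is the ratio of its largest to its smallest nonzero singular value. The coherence of a $k$-dimensional subspace of $\mathbb R^n$ is $n/k$ times the largest diagonal entry of its orthogonal projector. The coherence of $M$ is the larger of the coherences of its row and column spaces.

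We use the following form of the matrix Chernoff bound [29]. Let $u_1,\dots,u_d\in\mathbb R^k$ be independent, with $\mathbb Eu_iu_i^T=I$ and $\|u_i\|^2\le L$. For $0<\eta\le1$,
$$\Pr\Big(\Big\|\frac1d\sum_iu_iu_i^T-I\Big\|>\eta\Big)\le2k\,e^{-\eta^2d/(3L)}.\tag{3}$$

### A.2 Posterior expansion

*Proof of Lemma 6.* For $N\sim\mathrm{Poisson}(\Lambda)$ with $\Lambda\ge0$, define the Charlier polynomials by
$$\sum_{j\ge0}C_j\frac{u^j}{j!}=(1+u)^Ne^{-\Lambda u}.$$
Direct calculation gives
$$\mathbb E\big[(1+u)^Ne^{-\Lambda u}(1+v)^N\big]=e^{\Lambda v(1+u)}.$$
Compare coefficients in this identity, first as written and then after multiplying by $e^{-\Lambda v}$. With $(N)_l$ the falling factorial, we obtain
$$\mathbb E[C_j\,(N)_l]=j!\binom lj\Lambda^l,\qquad\mathbb E[C_jC_l]=\mathbf 1\{j=l\}\,j!\,\Lambda^j.\tag{4}$$

Identify multisets of samples with multi-indices. Let $C_\beta$ and $(N)_\alpha$ be the corresponding products over samples, where each sample uses its conditional rate given the types. Define
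$$\Psi=\sum_{|\beta|\le D}\frac{\Delta(\beta)}{\beta!}\,C_\beta.$$
Let $|\alpha|\le D$. Conditioning on the types and applying (4) gives
$$\mathbb E_a[\Psi\,(N)_\alpha]=\rho^{|\alpha|}Z(\alpha)\sum_{\beta\le\alpha}\binom\alpha\beta\Delta(\beta).$$
If $Z(\alpha)>0$, Möbius inversion shows that the sum equals $m(\alpha)$. The right-hand side is then $\rho^{|\alpha|}\mathbb E_a[xK^\alpha]=\mathbb E_a[x(N)_\alpha]$. If $Z(\alpha)=0$, both quantities vanish.

The $(N)_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$. Hence $\mathbb E_a[xf]=\mathbb E_a[\Psi f]$. By (4) again,
$$\mathbb E_a\Psi^2=\sum_{|\beta|\le D}\frac{\rho^{|\beta|}Z(\beta)\Delta(\beta)^2}{\beta!}.$$
The lemma follows from Cauchy–Schwarz and $\beta!\ge1$. ∎

### A.3 Mixed differences

*Proof of Lemma 7.* Call an index $p$ *weak* if $8P\eta_p\le1$, and *strong* otherwise. Fix a set $S_0$ of strong indices. Let $\mathbb E'$ be expectation under the probability measure tilted by $\prod_{p\in S_0}G_p$. For complex variables $z_p$ indexed by the weak indices, define
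$$\Phi(z)=\frac{\mathbb E'\big[x\prod_{p\text{ weak}}(1+z_p(G_p-1))\big]}{\mathbb E'\big[\prod_{p\text{ weak}}(1+z_p(G_p-1))\big]}.$$

Put $R_p=1/(4P\eta_p)\ge2$. On the polydisc $|z_p|\le R_p$, the product differs from $1$ by at most $e^{1/4}-1<1/3$. So $\Phi$ is holomorphic there, and $|\Phi|\le2$.

The alternating sum of $\Phi$ over the points with all $z_p\in\{0,1\}$ equals the sum of those Taylor coefficients whose exponents are all positive. By Cauchy's estimate, its magnitude is at most
$$2\prod_{p\text{ weak}}\frac1{R_p-1}\le2\prod_{p\text{ weak}}8P\eta_p.$$
Summing over $S_0$ costs a factor $2<16P\eta_p$ for each strong index. ∎

### A.4 The Kesten–Stigum bound

*Proof of Theorem 4.* We bound the sum in Lemma 6. The empty multiset contributes nothing, because $\mathbb E_ax=0$. Fix $\beta$ with $1\le|\beta|\le D$ and $\Delta(\beta)\ne0$.

**Step 1: the shape of $\beta$.** Call the vertices of $a$ *roots*. A vertex is *shared* if it is a root or lies in at least two samples of $\beta$. The other vertices of $\beta$ are *private*. Under $\mathbb E_a$, the non-root types keep their original independent laws and are independent of the roots.

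Suppose a sample $e$ has at most one shared vertex. By (Q2), integrating out its private vertices replaces its kernel by $1$. Then $m(\gamma\cup\{e\})=m(\gamma)$ for all $\gamma\subseteq\beta\setminus\{e\}$, which forces $\Delta(\beta)=0$. The same identity holds if $e$ is not connected to a root through samples of $\beta$, because its component cancels in the ratio defining $m$.

Every sample is therefore connected to a root and has two or three shared vertices. Call it a *link* in the first case and a *junction* in the second. Junctions occur only when $h=3$.

A shared vertex is *interior* if it is not a root and lies in exactly two samples, both of them links. The other shared vertices are *nodes*. Joining links at interior vertices produces maximal *chains*. A cycle through interior vertices alone would be disconnected from the roots. So every chain has two ends at nodes, which may coincide. A junction has three ends, all at nodes.

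The chains and junctions partition $\beta$, and we call them *pieces*. Suppose there are $P_1$ chains and $P_2$ junctions, and put $P=P_1+P_2\le D$.

Give weight $2/5$ to each end of a chain and $3/5$ to each end of a junction. A non-root node carries at least three ends, or two ends of which at least one belongs to a junction. Its total weight is thus at least $1$. Hence the number $v$ of non-root nodes satisfies
$$v\le\tfrac45P_1+\tfrac95P_2.\tag{5}$$

**Step 2: the contribution of $\beta$.** For a piece $p$, multiply its kernels and integrate out its private and interior vertices. The result is a function $G_p$ of the types of its ends.

For a junction, $0\le G_p\le B$ and $|G_p-1|\le\eta_p:=B$.

For a chain of $\ell$ links, $G_p$ is the composition of $\ell$ two-variable kernels $1+F_1,\dots,1+F_\ell$. Each takes values in $[0,B]$ and has both marginals equal to $1$. It follows that $0\le G_p\le B$ and that $G_p-1$ is the composition of $F_1,\dots,F_\ell$.

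Each $F_k$ has operator norm at most $\lambda$. With either argument fixed, it has squared $L^2$ norm at most $B$. For $\ell\ge2$, Cauchy–Schwarz therefore gives
$$|G_p-1|\le\eta_p:=B\lambda^{\ell-2}.$$
This also holds for $\ell=1$, since $\lambda\le1\le B$.

If $\gamma\subseteq\beta$ omits a link of a chain, each remaining segment of that chain has a free end. By (Q2), such a segment integrates to $1$. So $m(\gamma)$ depends only on the set $S$ of pieces wholly contained in $\gamma$, and it equals the quantity $m(S)$ of Lemma 7.

The signs $(-1)^{|p|-|\gamma'|}$, summed over the proper subsets $\gamma'$ of a piece $p$, add up to $-1$. Hence $\Delta(\beta)=\sum_S(-1)^{P-|S|}m(S)$. Also $Z(\beta)=\mathbb E_a\prod_pG_p\le B^P$. Lemma 7 now gives
$$\rho^{|\beta|}Z(\beta)\Delta(\beta)^2\le4\prod_p\mathsf w(p),\qquad\mathsf w(p):=256D^2B\,\rho^{|p|}\eta_p^2.\tag{6}$$

**Step 3: counting.** Put $L=256D^2B^3\lambda^{-4}$. Fix the ends of a chain of length $\ell$. There are at most $(2d)^{\ell-1}$ choices of interior vertices, $d^{(h-2)\ell}$ choices of private vertices, and $2^\ell$ choices of labels. Since $T\le d/(4\lambda^2)$, the chains with these ends have total weight at most
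$$\frac L{2d}\sum_{\ell\ge1}\Big(\frac{2T\lambda^2}d\Big)^\ell\le\frac Ld.$$
The junctions with given ends have total weight at most $256D^2B^3\,T/d^3\le L/d^2$.

Every contributing $\beta$ can be described by the following choices:

1. The number $P$, and for each piece whether it is a chain or a junction.
2. A list of the non-root nodes. By (5), there are at most $2(3d)^{4P_1/5+9P_2/5}$ such lists.
3. The ends of each piece. There are at most $v+3\le5D$ nodes, so there are at most $(5D)^3$ choices per piece.
4. The pieces themselves, given their ends.

Summing (6) over all descriptions bounds the sum in Lemma 6 by $8\sum_{P\ge1}\Gamma^P$, where
$$\Gamma=(5D)^3L\Big(\frac{(3d)^{4/5}}d+\frac{(3d)^{9/5}}{d^2}\Big)=O\big(D^5B^3\lambda^{-4}d^{-1/5}\big).$$
If $\Gamma\le1/2$, this sum is at most $16\Gamma$. Otherwise the theorem follows directly from $|x|\le1$ and Cauchy–Schwarz. ∎

### A.5 Quietness of the instances

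*Proof of Lemma 5 for entries.* The kernel is $K_y=\chi_y(A,A')$, where
$$\chi_y(z,z')=\frac{\Pi(z,z')}{\nu(z)\nu(z')}\Big(1+yQ^{1-t}\,\frac{z-z'}2\Big).$$
The normalizing constant of $\tau$ is $S=(2Q^3+Q)/3\le Q^3$. For $|z|\le Q$,
$$\nu(z)=\frac{\tau(z-1)+\tau(z+1)}2\ge\frac1{2S}.$$
On the support of $\Pi$ we have $z-z'=\pm2$. Hence $0\le\chi_y\le4Q^3$, which is (Q1).

Let $g(z)=\mathbb E[s\mid W+s=z]$, which is an odd function. Put $u_\pm=(Q-|z\pm1|)_+$. Then
$$\nu(z)g(z)^2=\frac{(u_-^2-u_+^2)^2}{2S(u_-^2+u_+^2)}\le\frac{(u_--u_+)^2}S\le\frac4S.$$
Summing over the at most $3Q$ values of $z$ gives $\|g\|_2^2\le18/Q^2$.

The two marginals of $\chi_y$ are $1+yQ^{1-t}g(z)$ and $1-yQ^{1-t}g(z')$. We can therefore write
$$\chi_y(z,z')=1+yQ^{1-t}\big(g(z)-g(z')\big)+H_y(z,z'),\tag{7}$$
where both marginals of $H_y$ vanish. For centered $u,v\in L^2(\nu)$,
$$\big|\mathbb E_{\nu\otimes\nu}[uvH_y]\big|=\big|\mathbb E_{\nu\otimes\nu}[uv\chi_y]\big|\le2\,\mathbb E_\Pi|uv|\le2\|u\|_2\|v\|_2.\tag{8}$$

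Given the row type, $A$ is symmetric, and $A'$ is independent of $A$ with law $\nu$. So every term of (7) after the first has conditional mean zero. The same argument applies given the column type. This proves (Q2).

For (Q3), take functions $u(R,b)$ and $v(R',b')$ of unit norm. Let $k$ and $k'$ be the nonzero coordinates of $b$ and $b'$.

The functions $g(R[1]),\dots,g(R[q])$ are orthogonal. Given the column type, the expectation of $u\,g(A)$ is $\pm\langle u,g(R[k'])\rangle$. By Bessel's inequality, its mean square over $k'$ is at most $\|g\|_2^2/q$. So the kernel $g(A)$ has operator norm at most $\|g\|_2/\sqrt q$. The same holds for $g(A')$.

For the last term of (7), define
$$u_{b,k'}=\mathbb E\big[u\mid b,R[k']\big]-\mathbb E[u\mid b],$$
and define $v_{b',k}$ likewise. Given both addresses, (8) bounds the expectation of $uvH_y(A,A')$ in magnitude by $2\|u_{b,k'}\|_2\|v_{b',k}\|_2$.

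For fixed $b$, the $q$ functions $u_{b,k'}$ are projections of $u(\cdot,b)$ onto mutually orthogonal subspaces. Hence $\mathbb E\|u_{b,k'}\|_2^2\le1/q$, and the same holds for $v$. By Cauchy–Schwarz, the kernel $H_y(A,A')$ has operator norm at most $2/q$. Adding the three bounds and using $2\sqrt{18}<9$ proves (Q3). ∎

*Proof of Lemma 5 for comparisons.* The kernel is
$$K_y=\bar K\cdot\big(1+y\,J(\cos\phi-\cos\phi')\big),$$
where $J(z)=\operatorname{sign}z$ or $J(z)=\tanh(z/2)$. Since $\bar K\le\pi/\delta$, (Q1) holds.

Let $\omega$ be uniform on $[-\delta,\delta]$. For fixed $\phi$, weighting a uniform $\phi'$ by $\bar K$ gives the law of $\pm(\phi+\omega)$ with a uniform sign. Define
$$g(\phi)=\mathbb E_\omega J\big(\cos\phi-\cos(\phi+\omega)\big).$$
Exchanging $\phi$ and $\phi'$ shows that $g$ has mean zero.

Given the types of $i$ and $j$, the angle $\phi'$ is uniform. So the conditional mean of $K_y$ is $1+yg(\phi)$. Given the types of $i$ and $l$, it is $1-yg(\phi')$. Given the types of $j$ and $l$, or any single type, the two angles are independent and uniform, and the conditional mean is $1$. This proves (Q2), and it reduces (Q3) to bounding the kernel $g(\xi[b]+\psi)$.

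Applied to a function $v(b,\psi)$, this kernel gives
$$\frac1q\sum_{b=1}^q\mathbb E_\psi\big[g(\xi[b]+\psi)\,v(b,\psi)\big].$$
The summands are centered and depend on different coordinates of $\xi$, so they are orthogonal. Young's convolution inequality then bounds the operator norm by $\|g\|_1/\sqrt q$.

For exact comparisons, $g(\phi)=0$ unless $\phi$ is within $\delta$ of $0$ or $\pi$. Indeed, the cosine is otherwise strictly monotone on $[\phi-\delta,\phi+\delta]$. Thus $\|g\|_1\le4\delta/(2\pi)\le\delta$.

For BPR comparisons, use $|\tanh(z/2)-z/2|\le|z|^3/24$ and
$$\mathbb E_\omega[\cos\phi-\cos(\phi+\omega)]=\Big(1-\frac{\sin\delta}\delta\Big)\cos\phi.$$
These give $|g|\le\delta^2/12+\delta^3/24\le\delta^2$. ∎

### A.6 Proof of the main result

*Proof of Theorem 2.* **Part 1.** The bounds on the rank and the entries hold by construction.

For (1), let $\sigma^2$ be the variance of $\nu$. Since $\nu(z)\le3/(2Q)$ for every $z$, we have $\sigma=\Omega(Q)$. The matrix $M$ is a scalar multiple of $UV^T$, where $U$ and $V$ have rows
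$$u_i=(R_i/\sigma,\ -\sqrt q\,b_i),\qquad v_j=(\sqrt q\,b_j',\ R_j'/\sigma).$$
These rows are independent and isotropic, with squared norms $O(q)$.

For (2), take $u_i=\sqrt2\,(\cos\xi_i,\sin\xi_i,\cos\xi_i',\sin\xi_i')$. For column $j$, place the vector $\sqrt{2q}\,(e_{b_j}\cos\psi_j,\,-e_{b_j}\sin\psi_j)$ in the first or last $2q$ coordinates, according to its group. Again $M$ is a multiple of $UV^T$, and the squared row norms are $O(q)$. The $u_i$ are isotropic, and each group of columns is isotropic in its own coordinates.

In both cases, (3) shows that $U^TU/d$ and $V^TV/d$ are within $o(1)$ of the identity, with probability $1-o(1)$. This gives the claims about condition number and coherence.

Now fix a vertex and its type. By (Q2), $d$ times its total rate has mean $1$. This quantity changes by at most $B/d$ when one other type changes. By McDiarmid's inequality, it deviates from $1$ by more than $d^{-1/4}$ with probability at most $2\exp(-\sqrt d/B^2)$. Since $B\le4d^{0.03}$, a union bound over the vertices proves the claim about rates.

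**Part 2.** Property (Q2) gives $\mathbb E\sum_aw_a=1$. In (1), every sampled entry has magnitude $1/Q\ge\epsilon$.

In (2), the score under $\mathbb E_a$ has the law of
$$\cos\phi-\cos(\phi+\omega)=2\sin(\omega/2)\sin(\phi+\omega/2).$$
The events $|\omega|<\delta/20$ and $|\sin(\phi+\omega/2)|<1/20$ each have probability at most $1/20$. Outside them, the magnitude of the score is at least $0.9\,\delta/400\ge\epsilon$.

**Part 3.** The parameters in Lemma 5 satisfy $\lambda\le1$ and $d/(4\lambda^2)\ge c\,T_{\rm low}$ for a small absolute constant $c$. Moreover,
$$B^3\lambda^{-4}=O(\epsilon^{-9}r^4)\ \text{ for entries},\qquad B^3\lambda^{-4}=O(\epsilon^{-11}r^2)\ \text{ for comparisons}.$$
With $D\le d^{1/100}$, both cases give $D^5B^3\lambda^{-4}=O(d^{18/100})$. Theorem 4 thus yields $(\mathbb E_a[xf])^2\le\zeta\,\mathbb E_af^2$ with $\zeta=O(d^{-1/50})$. Consequently,
$$\mathbb E_a(f-x)^2\ \ge\ \mathbb E_ax^2+\mathbb E_af^2-2\sqrt{\zeta\,\mathbb E_af^2}\ \ge\ \mathbb E_ax^2-\zeta.\tag{9}$$

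Under $\mathbb E_a$, the score is symmetric and almost surely nonzero. So (9) applies to $x=\operatorname{sign}M[a]$, for which $\mathbb E_ax^2=1$. For entries, the score is this sign divided by $Q$, and the bound for the score follows by rescaling. For comparisons, (9) also applies to $x=M[a]/\delta$, for which
$$\mathbb E_ax^2=\delta^{-2}\Big(1-\frac{\sin\delta}\delta\Big)\ge\frac17.$$
Finally, $\mathbb E[w_a\,\cdot\,]=d^{-h}\mathbb E_a[\,\cdot\,]$. Summing (9) over the queries completes the proof. ∎

### A.7 The upper bounds

*Proof of Theorem 1.* Every matrix of rank at most $r$ with entries in $[-1,1]$ can be written as $UV^T$, where the rows of $U$ and $V$ lie in $\mathbb R^r$ and have norm at most $r^{1/4}$ [30].

**Polynomial time.** Let $\mathcal K$ consist of the matrices with entries in $[-1,1]$ that have such a factorization with unrestricted inner dimension. This convex set is described by a semidefinite program. By Grothendieck's inequality, it lies in $2\sqrt r$ times the convex hull of the rank-one sign matrices, of which there are at most $2^{3d}$.

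The scores of $\mathcal K$ therefore have Rademacher complexity $O(\sqrt{dr/T})$ under every query distribution. For a convex $O(1)$-Lipschitz loss, empirical risk minimization over $\mathcal K$ has expected excess risk $O(\sqrt{dr/T})$.

For exact entries, use the absolute loss. For the two noisy models, use the squared loss and the logistic loss, whose excess risks are within constant factors of the mean squared error. Markov's inequality gives the claims in these three cases.

For exact comparisons, use the loss $(\epsilon-y\widehat M[a])_+$. It is at least $\epsilon$ on every sign error, and its risk at $M$ is at most $\epsilon\Pr(|M[a]|<\epsilon)$. Dividing the excess risk bound by $\epsilon$ gives the claim.

**Exhaustive search.** Rounding the factors and clipping the entries gives an entrywise $\eta$-net $\mathcal N$ of the bounded rank-$r$ matrices, with $\log|\mathcal N|=O(dr\log(d/\eta))$.

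For exact entries, take $\eta=\epsilon/2$ and output any element that fits all labels to within $\eta$. A union bound over $\mathcal N$ gives the claim.

For noisy feedback, both losses are smooth and exp-concave on the range of the scores. Exponential weights over $\mathcal N$ has regret $O(\log|\mathcal N|)$ [31]. Its averaged predictor thus has mean squared error $O(\eta^2+\log|\mathcal N|/T)$. Take $\eta$ to be a small multiple of $\epsilon$ for the sample bound, and $\eta=1/T$ for the error bound.

For exact comparisons, the scores are $O(d^3)$ quadratic polynomials in $O(dr)$ variables. By Warren's theorem, as used in [6], they have $\exp(O(dr\log d))$ sign patterns. Any matrix of rank at most $r$ that is consistent with the sample therefore has expected error $O(dr\log d/T)$. ∎
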